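# The price of eigenvector factors in covariance-assisted tensor regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance-assisted tensor low-rank (CATL) model of Wang and Zhang writes a regression coefficient as a CP decomposition whose factors are eigenvectors of the error covariances. We ask how many such terms a coefficient of CP rank $r$ needs under the most favorable covariances with distinct eigenvalues. Let the response have order $M\ge3$, and let $r$ be at most every dimension. For generic factors, the answer is $(r!)^{M/r}$ up to a polynomial factor in $M$. For fixed $M$, this has the order $r^M$ of a full Tucker core. We also determine the best approximation with $R$ terms, for fixed $M$, weights of comparable size, and Gaussian factors in dimension $d\ge16r$. With probability $1-O(e^{-cr})$, the relative squared error is a staircase. For $j=1,\dots,M-1$, it has order $(r/d)^j$ whenever $r^j\lesssim R\lesssim r^{j+1}/\log^j(d/r)$. The lower bound applies to the output of the CATL algorithm for every covariance and every data set.

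**Keywords and phrases:** Envelope method, Sparse approximation, Strong orthogonal rank, Tensor decomposition.

## 1. INTRODUCTION

In neuroimaging and many other fields, the response in a regression is a multidimensional array, and the coefficient is too large to estimate without structure. Two kinds of low-rank structure are common [11]. A CP decomposition expresses the coefficient as a short sum of rank-one tensors [21, 16]. The tensor envelope [13] uses a Tucker decomposition whose subspaces reduce the error covariances, so that the noise helps to locate the signal.

Wang and Zhang [17] combined these ideas. In their CATL model, the coefficient has $R$ rank-one terms, and every factor is an eigenvector of the covariance of its mode. This yields a fast, non-iterative estimator. They compare the relation between CATL and the tensor envelope to that between CP and Tucker. The comparison suggests a large saving, since an order-$M$ tensor of CP rank $r$ usually has a Tucker core with $r^M$ entries.

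However, eigenvectors with different eigenvalues are orthogonal, and CP factors need not be. For a single matrix coefficient this costs nothing, because the singular value decomposition supplies orthogonal factors. The signal recovery examples in [17] use this fact, and the three-way simulation there starts from orthogonal factors. In this article, we ask what happens to other coefficients. *How large must $R$ be to represent, or to approximate, a coefficient of CP rank $r$, if the eigenvectors may be chosen to suit it?*

We make three contributions, all for $M\ge3$.

Firstly, for generic factors with $r$ at most every dimension, we show that exact representation takes $(r!)^{M/r}$ terms, up to a polynomial factor in $M$. For fixed $M$, CATL therefore saves at most a constant factor over the Tucker core. This also gives the size of the largest gap between the rank and the strong orthogonal rank of Kolda [10].

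Secondly, for fixed $M$, comparable weights, and Gaussian factors whose dimensions are at least $16r$, we find the best approximation error. It has $M-1$ long plateaus. We determine their heights up to constants and their endpoints up to logarithms. If all dimensions equal $d$, then $O(r)$ terms give relative squared error $O(r/d)$, and no eigenvectors improve this order until almost $r^2$ terms are used.

Thirdly, in the same setting with one predictor and a Gaussian pilot estimator, we turn the staircase into a risk lower bound that covers every rule for choosing the rank. Thresholding in known favorable bases attains it up to logarithms.

Section 2 reviews the CATL model, and Section 3 formulates the question. Section 4 constructs favorable eigenvectors. Section 5 states the main results, Section 6 compares them with earlier work, and Section 7 discusses what remains open. All proofs are in the Supplementary Materials that follow.

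## 2. PREPARATIONS

### 2.1 Tensor notation

Tensors belong to $\mathbb R^{p_1\times\cdots\times p_M}$, and $p=\prod_m p_m$. We write $\circ$ for the outer product and $[\![T;G_1,\dots,G_M]\!]$ for the Tucker product. The number of nonzero entries of an array is $\|\cdot\|_0$, and distances between arrays are in the Frobenius norm $\|\cdot\|_F$. We put $D_x=\operatorname{diag}(x)$ and write $\sigma_{\min}$ for the smallest singular value.

### 2.2 Covariance-assisted regression

The regression model is $Y=B_1X_1+\cdots+B_qX_q+E$. The error is tensor normal, $E\sim\mathrm{TN}(0,\Xi)$, or tensor $t$ [18], with $\Xi=\{\Sigma_1,\dots,\Sigma_M\}$. A tensor $t$ error is a tensor normal error divided by $\sqrt G$, for an independent $G\sim\chi^2_\nu/\nu$. The coefficient $B=(B_1,\dots,B_q)$ follows CATL with rank $R$ if

$$
B_k=\sum_{i=1}^R\theta_{ik}\,\gamma_{1i}\circ\cdots\circ\gamma_{Mi},\qquad \Sigma_m\gamma_{mi}=\lambda_{mi}\gamma_{mi}. \tag{1}
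$$

Let $V=(V_1,\dots,V_M)$ be orthogonal matrices, and put $B_k^V=[\![B_k;V_1^T,\dots,V_M^T]\!]$. The *envelope score* at a multi-index is the Euclidean norm of the entries of $B_1^V,\dots,B_q^V$ at that index.

Algorithm 1 of [17], which we call the *CATL algorithm*, takes $V_m$ to be an eigenbasis of an estimate of $\Sigma_m$. It expands a pilot estimator of $B$ in these bases and keeps the $R$ indices with the largest scores.

## 3. MODEL

We consider coefficients with an ordinary CP decomposition,

$$
B_k=\sum_{s=1}^r\alpha_{sk}\,a_{1s}\circ\cdots\circ a_{Ms},\qquad k=1,\dots,q. \tag{2}
$$

Throughout, $M\ge3$ and $r\le p_1\le\cdots\le p_M$. We write $A_m=(a_{m1},\dots,a_{mr})$ for the factor matrices.

Let $\mathcal S_R$ be the set of coefficients that have at most $R$ nonzero scores for some $V$. Define

$$
R^*(B)=\min\{R:B\in\mathcal S_R\},\qquad 
\mathcal E_R(B)=\inf_{B'\in\mathcal S_R}\frac{\|B-B'\|_F^2}{\|B\|_F^2}.
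$$

If each $\Sigma_m$ has distinct eigenvalues, the smallest $R$ in (1) is the number of nonzero scores in their eigenbases. Every $V$ consists of the eigenbases of some such $\Xi$. Hence $R^*(B)$ is the CATL rank under the most favorable covariances with distinct eigenvalues. For $q=1$, it is the strong orthogonal rank [10].

We make two remarks. Firstly, the output of the CATL algorithm with rank $R$ always lies in $\mathcal S_R$. Lower bounds on $\mathcal E_R$ therefore apply to it without any assumption on the errors. Secondly, suppose that every eigenvalue of every $\Sigma_m$ has multiplicity at most $u$. Each term in (1) then has at most $u^M$ nonzero coordinates in the eigenbases. So our lower bounds also cover this model, with $R$ replaced by $u^MR$.

For a toy example, take $B_1=a\circ a\circ a+b\circ b\circ b$, where $a,b\in\mathbb R^2$ are unit vectors that are neither parallel nor orthogonal. A basis containing $a$ gives $b$ two nonzero coordinates, and conversely. Use a basis containing $a$ in two modes and one containing $b$ in the third. The two terms then occupy two and four entries, one of which is shared, so five scores suffice. The next section generalizes this way of sharing the cost among the terms.

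## 4. TWO CONSTRUCTIONS OF FAVORABLE EIGENVECTORS

Let $\rho_r=(r!)^{1/r}$, so that $r/e\le\rho_r\le r$. The first construction triangularizes each factor matrix, as in the Schur approach to CP decomposition [7], but it uses a different column order in every mode.

1. For $y\in\mathbb R$, let $\langle y\rangle\in(0,1]$ equal $y$ modulo 1. Define the cyclic permutations $\pi_m(s)=\lceil r\langle s/r+m/M\rangle\rceil$.
2. Move column $s$ of $A_m$ to position $\pi_m(s)$. Let $V_m$ be the orthogonal factor in a full QR decomposition of the result.

**Proposition 1.** *In these bases, every coefficient (2) has at most $eM^2\rho_r^M$ nonzero scores.*

The second construction aims at approximation. For $A_m$ of full column rank, put $S_m=(A_m^TA_m)^{1/2}$. Let the first $r$ columns of $V_m$ be $A_mS_m^{-1}$, which is Löwdin's orthogonalization [14]. We call these the *symmetric bases*.

**Proposition 2.** *Let $\delta_m=\|S_m-I\|_{\rm op}$ and $1\le j\le M-1$. In the symmetric bases, there is a set of at most $2^Mr^j$ indices outside which each $B_k^V$ has norm at most*

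$$
\Big(\sum_s\alpha_{sk}^2\Big)^{1/2}\sum_{J\subseteq\{1,\dots,M\},\ |J|\ge j}\ \prod_{m\in J}\delta_m .
$$

## 5. THEORY

We now show that neither construction can be improved by much. Call a matrix $A$ *generic* if the entries on and above the diagonal of $A^TA$ are algebraically independent over $\mathbb Q$. Each result below uses some of the following assumptions.

(A1) Every $A_m$ is generic, and $\alpha_{s1}\ne0$ for all $s$.

(A2) We have $16r\le p_1$, and each $A_m$ has independent $N(0,1/p_m)$ entries.

(A3) For some $a>0$ and $\kappa\ge1$, we have $a\le|\alpha_{sk}|\le\kappa a$ for all $s,k$.

(A4) We have $q=1$, and the pilot estimator is $\widehat B=B+\sigma Z$ with $Z\sim\mathrm{TN}(0,\Xi)$. The eigenvalues of $\bigotimes_m\Sigma_m$ lie in $[1/\kappa,\kappa]$.

Lebesgue-almost every $A_m$ is generic, and generic matrices have full column rank. Neither (A1) nor (A2) requires independence between modes, so symmetric coefficients are included. Assumption (A3) parallels the signal condition in [17].

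Given the predictors, (A4) describes least squares under normal errors, with $\sigma^{-2}=\sum_iX_i^2$. Given also the latent $G_i$, it describes least squares weighted by $G_i$ under $t$ errors, with $\sigma^{-2}=\sum_iG_iX_i^2$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, under (A1),*

$$
cM^{-4}\,(r!)^{M/r}\le R^*(B)\le eM^2\,(r!)^{M/r}.
$$

*The upper bound holds for every coefficient (2).*

Both bounds are uniform in $r$, $M$, $q$ and the dimensions. For fixed $M$, they give $R^*(B)\asymp r^M$. For fixed $r$, they give $R^*(B)^{1/M}\to(r!)^{1/r}$ as $M\to\infty$.

An exact count says nothing about whether the many scores are large enough to matter. The next theorem addresses this. Put $\ell=\log(p_M/r)$ and

$$
\Delta_0=1,\qquad \Delta_j=\prod_{m=1}^j\frac r{p_m}\quad(1\le j\le M-1),\qquad \Delta_M=0.
$$

In the rest of this section, $c,C>0$ depend only on $M$ and $\kappa$.

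**Theorem 2.** *Under (A2) and (A3), the following statements hold simultaneously with probability at least $1-Ce^{-cr}$.*

*(i) For $1\le j\le M$, if $R\ge2^Mr^j$, then $\mathcal E_R(B)\le C\Delta_j$.*

*(ii) For $0\le j\le M-1$, if $R\le c\,r(r/\ell)^j$, then $\mathcal E_R(B)\ge c\Delta_j$.*

Thus $\mathcal E_R(B)\asymp\Delta_j$ throughout the range $2^Mr^j\le R\le c\,r^{j+1}/\ell^j$. Nearly $r$ times as many terms can be used, and all eigenvectors chosen anew, without changing the order of the error. When all dimensions are proportional to $r$, the factor $\ell$ is bounded.

**Corollary 1.** *On the event of Theorem 2, for every data set and $0\le j\le M-1$, the CATL algorithm with rank $R\le c\,r(r/\ell)^j$ satisfies*

$$
\|\widehat B^{\rm CATL}-B\|_F^2\ge c\Delta_j\|B\|_F^2 .
$$

*In particular, if all $p_m=d$ and $r=\lfloor d/16\rfloor$, its relative squared error is at least $c$ unless $R\ge c\,d^M$.*

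In the last case, the coefficient has $O(d^2+dq)$ free parameters, but a consistent CATL fit must keep a positive fraction of all scores.

We finally let the data choose the rank. A *selection estimator* uses bases $V$ that are independent of $Z$. It keeps the coordinates of $\widehat B$ in a set of indices and sets the others to zero. That set may depend on the data in any way. With the pilot in (A4) and the sample splitting used in the theory of [17], the CATL algorithm has this form for every rank selection rule. Define

$$
\mathcal R(x)=\min\Big[\|B\|_F^2,\ \min_{1\le j\le M}\big\{\sigma^2r(r/x)^{j-1}+\Delta_j\|B\|_F^2\big\}\Big].
$$

**Theorem 3.** *Assume (A2)–(A4), and fix factors in the event of Theorem 2.*

*(i) Every selection estimator $\widetilde B$ satisfies $\mathbb E\|\widetilde B-B\|_F^2\ge c\,\mathcal R(\ell)$, even if $\Xi$ is chosen to suit $B$.*

*(ii) Suppose that the symmetric bases are known. Keeping the scores above $4\sigma\sqrt{\kappa\log p}$ in these bases gives $\|\widetilde B-B\|_F^2\le C\,\mathcal R(1)\log p$ with probability at least $1-2/p$.*

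Since $\mathcal R(1)\le\ell^{M-1}\mathcal R(\ell)$, the two bounds agree up to logarithms. The estimator in (ii) is the CATL algorithm when the symmetric bases are the known eigenvectors of the $\Sigma_m$. For small enough $\sigma$, the minimum in $\mathcal R$ occurs at $j=M$. The risk is then at least of order $\sigma^2r^M/\ell^{M-1}$, close to the risk of estimating the whole Tucker core.

## 6. COMPARISON

### 6.1 Covariance-assisted and envelope regression

Wang and Zhang [17] assume (1) with bounded $R$ and bound the estimation error. They also note that $R$ is at most the number of entries in the tensor envelope core [13]. Our results do not conflict with their theorem. We show that, for fixed $M$, generic CP coefficients attain the order of their upper bound on $R$. We also quantify the error of every shorter fit when the factors are Gaussian.

### 6.2 Orthogonal tensor decompositions

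Kolda [10] studied the orthogonal and strong orthogonal ranks and separated them by examples. The orthogonal rank requires only that the rank-one terms be pairwise orthogonal, so it is at most $R^*$.

The closest result we know is due to Zeng [20, Lemma 3.1]. If all factor matrices have full column rank and the terms are not pairwise orthogonal, then the orthogonal rank exceeds $r$. It is always at most $r^{M-1}$ [20, Proposition 3.5]. Theorem 1 therefore shows that, for fixed $M$, the strong orthogonal rank generically exceeds the orthogonal rank by a factor of order at least $r$.

Carteret, Higuchi and Sudbery [5] create $Md(d-1)/2$ zeros in any complex $d\times\cdots\times d$ tensor by unitary changes of basis. Ribot et al. [15] study decompositions whose terms are orthogonal in at least two modes. Both works count dimensions. Such a count gives only $R^*\gtrsim Mr^2$ in our problem, because CP tensors with an $r\times\cdots\times r$ core have $O(Mr^2)$ parameters. We are not aware of an earlier lower bound of order $r^M$, or of an analogue of Theorem 2.

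Our proofs apply the count to two sparse random combinations of slices. These retain the information in one Gram matrix but meet only a small fraction of the tensor's entries. The individual tools are classical. Recovering factors from two slices goes back to Jennrich; see [12]. Transcendence degree arguments are standard in algebraic complexity [4]. Counting sign patterns follows [19, 2], spread subspaces are from [9], and the comparison with ideal selection follows [8].

## 7. DISCUSSION

CATL is parsimonious when the CP factors are orthogonal. For Gaussian factors and favorable covariances, $O(r)$ terms remain adequate if a relative squared error of order $r/p_1$ is acceptable. Greater accuracy requires a polynomial increase in the rank. This suggests estimating an envelope from the covariances and then fitting an unrestricted CP decomposition inside it. We have not analyzed that procedure.

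The polynomial factor in Theorem 1 and the logarithms in Theorems 2 and 3 are not claimed to be sharp. Theorem 3 concerns selection estimators, rather than all estimators. It does not treat the estimated weights of [17], and part (ii) does not include the cost of estimating eigenvectors. Finally, when every $\Sigma_m$ is isotropic, the smallest $R$ in (1) is the CP rank, although the covariances then give no assistance. The sharp trade-off between eigenvalue multiplicity and rank remains open.

## SUPPLEMENTARY MATERIALS

### S1. Proofs of the propositions

**Proof of Proposition 1.** The vector $V_m^Ta_{ms}$ is supported on its first $\pi_m(s)$ coordinates. Divide $(0,1]$ into the intervals $((i-1)/M,i/M]$. For fixed $s$, the points $\langle s/r+m/M\rangle$, $m=1,\dots,M$, occupy one interval each. Their assignment to intervals depends only on the interval containing $s/r$. Hence all terms of (2) are supported in a union of $M$ boxes, each of size $\prod_{i=1}^M\lceil ri/M\rceil$.

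The function $f(x)=\log\lceil rx\rceil$ is nondecreasing, is at least $\log(rx)$, and has integral $\log\rho_r$ over $(0,1]$. Therefore

$$
\sum_{i=1}^Mf(i/M)\le\log r+M\log\rho_r-M\int_0^{1/M}\log(rx)\,dx=M\log\rho_r+\log(eM).\qquad\square
$$

**Proof of Proposition 2.** The tensor $B_k^V$ is $[\![\mathcal D_k;S_1,\dots,S_M]\!]$ padded with zeros, where $\mathcal D_k$ is diagonal with entries $\alpha_{sk}$. Write $S_m=I+(S_m-I)$ and expand. The term that uses $S_m-I$ exactly for $m\in J$ has norm at most $\|\mathcal D_k\|_F\prod_{m\in J}\delta_m$. If $|J|<M$, it is supported on the $r^{|J|+1}$ indices in $\{1,\dots,r\}^M$ whose components outside $J$ coincide. Take the union of these sets over $|J|<j$. $\square$

### S2. Random combinations of slices

Fix $V$ and $k$. Let $U_m=V_m^TA_m$ have columns $u_{ms}$, and put

$$
L_s=u_{2s}\otimes\cdots\otimes u_{M-1,s},\qquad L=(L_1,\dots,L_r),\qquad W=U_M\operatorname{diag}(\alpha_{1k},\dots,\alpha_{rk}).
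$$

Merge the modes $2,\dots,M-1$ into one. For an array $H$ of the resulting shape, let $H(g)$ be its contraction with a vector $g$ along the merged mode. For $T=B_k^V$, we have

$$
T(g)=U_1D_xW^T,\qquad x=L^Tg. \tag{3}
$$

A *probe of rate $\omega$* is a vector with entries $g_i=b_i\xi_i/\sqrt\omega$, where all $b_i\sim\mathrm{Bernoulli}(\omega)$ and $\xi_i\sim N(0,1)$ are independent. For fixed $H$,

$$
\mathbb E\|H(g)\|_0\le\omega\|H\|_0,\qquad \mathbb E\|H(g)\|_F^2=\|H\|_F^2. \tag{4}
$$

For $x,y\in\mathbb R^r$, we write $z_s=(x_s,y_s)^T$.

### S3. Proof of Theorem 1

A field generated over $\mathbb Q$ by $N$ numbers contains at most $N$ algebraically independent elements. Note also that every $U_m$ is generic under (A1), since $U_m^TU_m=A_m^TA_m$.

**Lemma 1.** *Let $U=(u_1,\dots,u_r)$ be generic.*

*(a) For every index set $S$, $\prod_{s\in S}\|u_s\|_0\ge|S|!$.*

*(b) For an integer $w\ge0$, at most $6w+3$ indices $s$ satisfy $\|u_s-\mu u_t\|_0\le w$ for some $t\ne s$ and $\mu\in\mathbb R$.*

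*Proof.* (a) Arrange the support sizes as $w_1\le\cdots\le w_h$. The Gram matrix of any $i$ columns lies in the field generated by their nonzero entries. Hence $w_1+\cdots+w_i\ge1+\cdots+i$ for every $i$. Since $1/w_i$ is nonincreasing, summation by parts gives

$$
\sum_i\log(i/w_i)\le\sum_i(i-w_i)/w_i\le0.
$$

(b) For each such $s$, choose $t(s)$ and $\mu_s$, and put $v_s=u_s-\mu_su_{t(s)}$. Every subgraph of the graph with edges $\{s,t(s)\}$ has at most as many edges as vertices, so the graph is 3-colorable. Thus some set $S$ of at least a third of these indices satisfies $t(S)\cap S=\emptyset$.

Let $h=|S|$ and $\Gamma=U^TU$. For $s,s'\in S$,

$$
\Gamma_{ss'}=v_s^Tv_{s'}+\mu_s\Gamma_{t(s)s'}+\mu_{s'}\Gamma_{s\,t(s')}-\mu_s\mu_{s'}\Gamma_{t(s)t(s')}.
$$

So the $S\times S$ block of $\Gamma$ lies in a field generated by the other entries of $\Gamma$ and at most $h(w+1)$ further numbers. It follows that $h(h+1)/2\le h(w+1)$, so $h\le2w+1$. $\square$

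**Lemma 2.** *Let $U$ be generic and let $W$ have full column rank. Put $N_x=UD_xW^T$, $N_y=UD_yW^T$ and $\chi_s=\#\{t:z_s\in\mathbb Rz_t\}$. For every set $S$ of $h$ indices,*

$$
h(h+1)/2\le\|N_x\|_0+\|N_y\|_0+2h+\sum_{s\in S}\chi_s.
$$

*Proof.* Let $\mathbb K$ be generated by the entries of $N_x$, $N_y$ and $z_s$, $s\in S$.

Suppose that $s\in S$ and $z_s\ne0$. The kernel of $y_sN_x-x_sN_y$ consists of the vectors $v$ with $(W^Tv)_t=0$ whenever $z_t\notin\mathbb Rz_s$. Since $W^T$ is onto, $x_sN_x+y_sN_y$ maps this kernel onto

$$
\operatorname{span}\{u_t:0\ne z_t\in\mathbb Rz_s\}.
$$

This space contains $u_s$, has dimension $\chi_s$, and has a basis with entries in $\mathbb K$. Adjoin the $\chi_s$ coordinates of $u_s$ in that basis.

If $s\in S$ and $z_s=0$, then $\chi_s=r$. In this case adjoin the at most $r$ numbers $u_s^Tu_t$, $t\in S$. The resulting field contains the Gram matrix of the columns in $S$, and counting its generators proves the claim. $\square$

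**Proof of Theorem 1.** The upper bound is Proposition 1. For the lower bound, fix any $V$, and put $T=B_1^V$ and $R=\|T\|_0$.

Contracting $T$ in the first mode with a dual vector of $u_{1s}$ gives $\alpha_{s1}u_{2s}\circ\cdots\circ u_{Ms}$. Contraction cannot increase the number of nonzero entries. By Lemma 1(a),

$$
R\ge\max_s\prod_{m=2}^M\|u_{ms}\|_0\ge\rho_r^{M-1}\ge\rho_r^M/r.
$$

This suffices when $r<40M$. Otherwise put $h=\lfloor r/(2M)\rfloor$, so that $h\ge20$ and $r\le3Mh$.

Let $\psi_s=\prod_{m=3}^{M-1}\|u_{ms}\|_0$, with an empty product equal to one. By Lemma 1(a), the $r-2h$ smallest values of $\psi_s$ have geometric mean at least $\rho_{r-2h}^{M-3}$. The ratio $\rho_i/i$ is nonincreasing in $i$, because it is the geometric mean of the first $i$ terms of the decreasing sequence $(1-1/t)^{t-1}$, whose first term is one. Hence the $2h$ largest values satisfy

$$
\psi_s\ge(1-1/M)^{M-3}\rho_r^{M-3}\ge\rho_r^{M-3}/e.
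$$

Apply Lemma 1(b) to $U_2$ with $w=\lfloor(h-3)/6\rfloor$. It excludes at most $h$ indices. We can therefore choose a set $S$ of $h$ indices that are not excluded and that satisfy the last display.

Let $s\in S$, $t\ne s$ and $\mu\in\mathbb R$. At least $\psi_s$ mode-2 fibers of $L_s-\mu L_t$ are nonzero multiples of a vector of the form $u_{2s}-\mu'u_{2t}$. Consequently,

$$
\|L_s-\mu L_t\|_0\ge(w+1)\psi_s\ge D:=h\rho_r^{M-3}/(7e). \tag{5}
$$

Take independent probes $g,g'$ of rate $\omega=\min\{1,\log(48M)/D\}$, and put $x=L^Tg$ and $y=L^Tg'$. If $z_s\in\mathbb Rz_t$, then either $y_s=0$, or else $y_t\ne0$ and $g^T\{L_s-(y_s/y_t)L_t\}=0$. By (5), conditioning on $g'$ in the second case, each event has probability at most $(1-\omega)^D\le1/(48M)$. Thus

$$
\mathbb E\sum_{s\in S}\chi_s\le h+\frac{hr}{24M}\le h+\frac{h^2}8.
$$

Take expectations in Lemma 2, using (3) and (4). We obtain $2\omega R\ge3h^2/8-5h/2\ge h^2/4$. Therefore

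$$
R\ge\frac{h^2D}{8\log(48M)}\ge\frac{\rho_r^M}{1512\,e\,M^3\log(48M)}\ge cM^{-4}\rho_r^M.\qquad\square
$$

### S4. Proof of Theorem 2

Put $\varepsilon_m=\sqrt{r/p_m}\le1/4$. Call a matrix *regular* if its singular values lie in $[1/2,3/2]$. We use three standard facts.

* With probability at least $1-2e^{-r/2}$, all singular values of $A_m$ are within $2\varepsilon_m$ of one [6, Theorem II.13].
* If $f$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\operatorname{var}f\le K^2$ and $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/(2K^2)}$ [3].
* Any $N$ real polynomials of degree at most two in $b\le N$ variables take at most $(16eN/b)^b$ sign patterns in $\{-,0,+\}^N$ [19, 1].

The next lemma takes the place of algebraic independence. Its error tolerance is proportional to the fluctuations of the Gram matrix, however small these are.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $A$ be $d\times h$ with independent $N(0,1/d)$ entries, where $30\le h\le d$. Let $\mathcal L\subseteq\mathbb R^{d\times h}$ be a fixed subspace of dimension at most $c_0h^2$. Then*

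$$
\mathbb P\big\{A\text{ is regular and }\operatorname{dist}(Q^TA,\mathcal L)\le c_0h/\sqrt d\text{ for some orthogonal }Q\big\}\le e^{-c_0h^2}.
$$

*Proof.* On this event, write $U=Q^TA=P+E$ with $P\in\mathcal L$ and $\|E\|_F\le c_0h/\sqrt d$. Split $E^TE=\Lambda\Lambda^T+F$, where the first part collects the eigenvalues greater than one. We may take $\Lambda$ to have $\lfloor c_0h\rfloor$ columns, and $\|F\|_F\le\|E\|_F$. Then

$$
\|A^TA-(P^TP-\Lambda\Lambda^T)\|_F=\|U^TE+E^TU-F\|_F\le4c_0h/\sqrt d. \tag{6}
$$

Split $A=(A',A'')$ after $\lfloor h/2\rfloor$ columns. The corresponding off-diagonal block of $P^TP-\Lambda\Lambda^T$ has $N=\lfloor h^2/4\rfloor$ entries. They are quadratic polynomials in at most $2c_0h^2$ variables. By the sign pattern bound, this block lies in one of at most $(2e/c_0)^{2c_0h^2}$ fixed closed orthants.

Condition on a regular $A'$. Then $H=\sqrt d\,A'^TA''$ is centered Gaussian, with covariance eigenvalues in $[1/4,9/4]$. Let $f$ be its distance from a fixed orthant. Each coordinate of $H$ is symmetric, so $\mathbb Ef^2\ge N/8$. Also $\operatorname{var}f\le9/4$, and hence $\mathbb Ef\ge h/6$. Concentration gives $\mathbb P(f\le h/12)\le e^{-h^2/648}$.

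If $4c_0\le1/12$, then (6) forces $f\le h/12$ for one of the orthants. A union bound proves the lemma for small enough $c_0$. $\square$

Call a subspace *$(w,\tau)$-spread* if deleting fewer than $w$ coordinates from any of its vectors $v$ leaves norm at least $\tau\|v\|$. Every subspace is $(1,1)$-spread.

The tensor product of a $(w_1,\tau_1)$-spread space and a $(w_2,\tau_2)$-spread space is $(w_1w_2,\tau_1\tau_2)$-spread. To see this, view a vector in the product as a matrix, and delete fewer than $w_1w_2$ entries. Fewer than $w_1$ rows lose $w_2$ or more entries. Remove these rows and apply the first property to each column. Then apply the second property to each remaining row.

**Lemma 4.** *For each $\beta'\in(0,1)$, there are $\theta,\eta,c,C_1>0$ such that the following holds under (A2) when $r\ge C_1\ell$. Outside an event of probability $e^{-cr^2}$, if $A_m$ is regular, then for every $V_m$ there is a set of at most $\beta'r$ indices such that $\operatorname{span}(u_{ms},u_{mt})$ is $(\theta r/\ell,\eta\varepsilon_m)$-spread for all distinct $s,t$ outside that set.*

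*Proof.* Put $h=\lfloor\beta'r/2\rfloor$ and $w=\theta r/\ell$. Take a maximal family of disjoint pairs whose spans are not spread. If it has fewer than $h$ members, its union is the required set.

Otherwise there is an $r\times h$ matrix $\Theta$ with the following properties. Its columns are unit vectors supported on disjoint pairs. Moreover, $U_m\Theta$ is within $\frac32\eta\varepsilon_m\sqrt h$ of a coordinate subspace $\mathcal L$ that allows fewer than $w$ entries in each column.

Round each column of $\Theta$ to an $\eta\varepsilon_m$-net of its unit circle. The distance is now at most $3\eta\varepsilon_m\sqrt h$, which is at most $c_0h/\sqrt{p_m}$ for small $\eta$. Also $\dim\mathcal L\le wh\le c_0h^2$ for small $\theta$. For a fixed rounded $\Theta$, the matrix $A_m\Theta$ has independent $N(0,1/p_m)$ entries, and it is regular if $A_m$ is. Lemma 3 therefore bounds the probability for each $(\Theta,\mathcal L)$ by $e^{-c_0h^2}$.

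The logarithm of the number of choices is at most

$$
h\Big\{\log\frac{Cr^2}{\eta\varepsilon_m}+w\log\frac{ep_m}w\Big\}\le C_\eta h\{\log r+\ell+\theta r\log(e/\theta)\}.
$$

This is at most $c_0h^2/2$ once $\theta$ is small and then $C_1$ is large. $\square$

Put $\beta=c_0/4$. For $z=(z_1,\dots,z_r)$, define $\Phi(U,W,z)=(UD_xW^T,\ UD_yW^T)$.

**Lemma 5.** *For each $K\ge1$, there are $\theta,\eta,c,C_1>0$ such that the following holds under (A2) when $r\ge C_1\ell$. Outside an event of probability $e^{-cr^2}$, if $A_1$ is regular, consider any $V_1$, $W$ and $z$ such that*

*(a) $W\in\mathbb R^{p_M\times r}$ has singular values in $[1/2,K]$;*

*(b) $\sum_s\|z_s\|^2\le e^{K\ell}r$;*

*(c) $\sigma_{\min}(z_s,z_t)\ge1$ for all but at most $\beta r^2$ ordered pairs $(s,t)$.*

*Then $\Phi(U_1,W,z)$ is at distance more than $\delta=\eta\varepsilon_1\sqrt r$ from every pair of matrices with at most $b=\theta r^2/\ell$ nonzero entries in total.*

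*Proof.* Here $C$ and $C'$ depend only on $K$. Suppose that $\Phi(U_1,W,z)$ is within $\delta$ of such a pair $N$.

Round each $z_s$ to an $\eta\varepsilon_1$-net of the disc of radius $e^{K\ell/2}\sqrt r$. Round $N$ to a $\delta$-net of the ball of radius $Ce^{K\ell/2}\sqrt r$ in its coordinate subspace. From now on, $(z,N)$ denotes the rounded outcome. It satisfies

$$
\|\Phi(U_1,W,z)-N\|_F\le C\delta. \tag{7}
$$

There are at most $(2ep_M^2/b)^b$ possible supports, and $1/\varepsilon_1\le e^{\ell/2}$. The logarithm of the number of outcomes is therefore at most

$$
C_{K,\eta}\{r(\ell+\log r)+\theta r^2\log(e/\theta)\}. \tag{8}
$$

Define

$$
\mathcal P=\{(s,t):\sigma_{\min}(z_s,z_t)\ge1/2\},\qquad S=\{t:\|z_t\|\ge1/2\}.
$$

Both sets depend only on the outcome. For small $\eta$, condition (c) implies that at most $\beta r^2$ pairs are outside $\mathcal P$. An index outside $S$ belongs to no pair in $\mathcal P$, so $|S|\ge(1-\beta)r\ge r/2$.

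For each outcome that can arise in this way, fix in advance one pair $(\bar U,\bar W)$ such that $\bar U$ is regular, $\bar W$ satisfies (a), and (7) holds for $(\bar U,\bar W)$. Then

$$
(E_x,E_y)=\Phi(U_1,W,z)-\Phi(\bar U,\bar W,z)
$$

has norm at most $2C\delta$. Put

$$
\bar U^+=(\bar U^T\bar U)^{-1}\bar U^T,\quad W^\dagger=W(W^TW)^{-1},\quad X=\bar U^+U_1,\quad Y=\bar W^TW^\dagger.
$$

Direct multiplication gives

$$
\bar U^+E_xW^\dagger=XD_x-D_xY,\qquad (I-\bar U\bar U^+)E_xW^\dagger=(U_1-\bar UX)D_x,
$$

and the same identities hold with $y$ in place of $x$.

The $(s,t)$ entries of the two identities of the first kind form the vector $X_{st}z_t-Y_{st}z_s$. Its norm is at least $|X_{st}|/2$ when $(s,t)\in\mathcal P$. Hence $\sum_{\mathcal P}X_{st}^2\le C'\delta^2$. The identities of the second kind show that the columns in $S$ of $U_1-\bar UX$ have total norm at most $C'\delta$.

Let a subscript $S$ denote restriction to those columns. After enlarging $C'$, we conclude that $(U_1)_S$ is within $C'\delta=C'\eta r/\sqrt{p_1}$ of

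$$
\mathcal L=\{(\bar UX')_S:X'_{st}=0\text{ for all }(s,t)\in\mathcal P\}.
$$

This subspace depends only on the outcome, and its dimension is at most $\beta r^2\le c_0|S|^2$. Choose $\eta$ with $C'\eta\le c_0/2$. Lemma 3, applied to $(A_1)_S$, bounds the probability for each outcome by $e^{-c_0r^2/4}$. Finally choose $\theta$ small and $C_1$ large, so that (8) is at most $c_0r^2/8$, and take a union bound. $\square$

**Proof of Theorem 2.** Rescale so that $a=1$. Work on the event that the singular values of every $A_m$ are within $2\varepsilon_m$ of one. Then $\|B_k\|_F^2\asymp r$ for every $k$.

Part (i) for $j<M$ follows from Proposition 2, since $\delta_m\le2\varepsilon_m$ and $1\ge\varepsilon_1\ge\cdots\ge\varepsilon_M$. For $j=M$, the symmetric bases have at most $r^M$ nonzero scores.

For (ii), it is enough to show the following for all $V$ and $k$. If $T=B_k^V=T'+E$ and $\|T'\|_0\le R$, then $\|E\|_F^2\ge cr\Delta_j$.

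The mode-1 matricization of $T$ has $r$ singular values of size at least $2^{-M}$, and that of $T'$ has rank at most $R$. The Eckart–Young theorem therefore gives $\|E\|_F^2\ge cr$ when $R\le r/2$. This proves the case $j=0$. For any fixed $C_1$, it also proves every case when $r<C_1\ell$, after decreasing $c$. So assume that $j\ge1$ and $r\ge C_1\ell$, with $C_1$ large.

*Step 1: spread.* Apply Lemma 4 to modes $2,\dots,j$ with $\beta'=\beta/(40M)$, and call its constants $\theta_1,\eta_1$. The exceptional sets contain at most $\beta r/40$ indices in total. Put

$$
D=(\theta_1r/\ell)^{j-1}\ge1,\qquad \tau=2^{-M}\prod_{m=2}^j\eta_1\varepsilon_m.
$$

Let $s\ne t$ be outside the exceptional sets, and let $v=\lambda L_s+\mu L_t$ with $\lambda^2+\mu^2=1$. The matrix $L$ consists of columns of a Kronecker product of regular matrices, so $\|v\|\ge2^{-M}$. Also $v\in\bigotimes_{m=2}^{M-1}\operatorname{span}(u_{ms},u_{mt})$. By the product property, deleting fewer than $D$ coordinates from $v$ leaves norm at least $\tau$.

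*Step 2: one probe.* Put $K_0=160/\beta$ and $\gamma=\beta/80$. Let $g$ be a probe of rate $\omega=\min(1,K_0/D)$, and put $f_i=\min(v_i^2,\tau^2/D)$.

We have $\sum_if_i\ge\tau^2$. This is clear if at least $D$ coordinates are truncated, and otherwise it follows from Step 1. By Chebyshev's inequality, $\sum_ib_if_i/\omega\ge\tau^2/2$ except with probability $4/K_0$. Given the $b_i$, the variable $g^Tv$ is centered normal with at least this variance. Therefore

$$
\mathbb P(|g^Tv|\le\gamma\tau)\le4/K_0+2\gamma=\beta/20. \tag{9}
$$

*Step 3: two probes.* Let $g'$ be an independent copy of $g$. Put $\zeta=\gamma\tau/\sqrt2$, $x=L^Tg/\zeta$ and $y=L^Tg'/\zeta$.

Consider the $2\times2$ matrix $(z_s,z_t)$ for $s,t$ as in Step 1. Condition on one row, and apply (9) with $(\lambda,\mu)$ perpendicular to that row. Except with probability $\beta/10$, each row is at distance at least $\sqrt2$ from the span of the other. The squared Frobenius norm of the inverse matrix is the sum of the inverse squares of these two distances. So $\sigma_{\min}(z_s,z_t)\ge1$ on this event.

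Including the diagonal and exceptional pairs, the expected number of pairs with $\sigma_{\min}(z_s,z_t)<1$ is at most $\beta r^2/5$. By Markov's inequality and (4), each of the following four conditions fails with probability at most $1/5$:

* condition (c) of Lemma 5;
* $\|x\|^2+\|y\|^2\le10\|L\|_F^2/\zeta^2$;
* $\|T'(g)\|_0+\|T'(g')\|_0\le10\omega R$;
* $\|E(g)\|_F^2+\|E(g')\|_F^2\le10\|E\|_F^2$.

Fix probes that satisfy all four.

*Step 4: conclusion.* We have $\|L\|_F^2\le Cr$ and $\zeta^{-2}\le Ce^{M\ell}$. The singular values of $W$ lie in $[1/2,3\kappa/2]$. So conditions (a) and (b) of Lemma 5 hold for some $K$ depending only on $M$ and $\kappa$. Call the resulting constants $\theta_2,\eta_2$.

If $R\le c\,r(r/\ell)^j$ with $c$ small, then $10\omega R\le10K_0R/D\le\theta_2r^2/\ell$. By (3),

$$
\Phi(U_1,W,z)=\zeta^{-1}\big(T'(g),T'(g')\big)+\zeta^{-1}\big(E(g),E(g')\big).
$$

Lemma 5 now gives

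$$
\|E\|_F^2\ge\zeta^2\eta_2^2\varepsilon_1^2r/10\ge cr\Delta_j.
$$

The events in Lemmas 4 and 5 concern only the $A_m$, so the bound holds for all $V$, $k$ and $T'$ at once. Their total failure probability, together with that of the singular value bounds, is at most $Ce^{-cr}$. Summing over $k$ completes the proof. $\square$

**Proof of Corollary 1.** The output lies in $\mathcal S_R$, so Theorem 2(ii) applies. For the last assertion, take $j=M-1$ and note that $16\le d/r\le32$. $\square$

### S5. Proof of Theorem 3

Condition on $V$. Let $T_i$ and $\xi_i$ be the coordinates of $B$ and $\sigma Z$ in these bases. Each $\xi_i$ is centered normal, with variance in $[\sigma^2/\kappa,\kappa\sigma^2]$.

(i) Whether index $i$ is kept or dropped, it contributes at least $\min(T_i^2,\xi_i^2)$ to the loss. The conditional risk is therefore at least

$$
c\sum_i\min(T_i^2,\sigma^2)\ge c\min_{R\ge0}\{\sigma^2R+\mathcal E_R(B)\|B\|_F^2\}.
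$$

Given $R$, let $j$ be the least index in $\{0,\dots,M-1\}$ for which Theorem 2(ii) applies, and put $j=M$ if there is none. Then $\mathcal E_R(B)\ge c\Delta_j$. If $j\ge1$, we also have $R>c\,r(r/\ell)^{j-1}$. Hence the minimum is at least $c\,\mathcal R(\ell)$.

(ii) Put $t=2\sigma\sqrt{\kappa\log p}$. With probability at least $1-2/p$, all $|\xi_i|\le t$. On this event, a kept index has $|T_i|>t$, and a dropped index has $|T_i|\le3t$. The loss is therefore at most $\sum_i\min(T_i^2,9t^2)$.

For any index set $\Omega$, this sum is at most $9t^2|\Omega|+\sum_{i\notin\Omega}T_i^2$. Take $\Omega$ to be the empty set, each of the sets in Proposition 2, and $\{1,\dots,r\}^M$. The smallest of the resulting bounds is at most $C\,\mathcal R(1)\log p$. $\square$
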